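\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\lam}{\lambda}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\tpsi}{\tilde\psi}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\stmt}[1]{\par\medskip\noindent{\bf #1.}\ }
\newcommand{\prf}{\par\smallskip\noindent{\em Proof.}\ }
\newcommand{\done}{\hfill$\Box$\par\medskip}

\begin{document}

\begin{center}
{\LARGE\bf Orthogonal Polynomials for Symmetric\\[.3cm]
Two Cut Matrix Models\\[.3cm]
from a Riccati Equation}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\centerline{\bf Abstract}
\smallskip
A short proof is given of Deo's asymptotic form, with its $O(1/N)$ error
inside the cuts, for the orthogonal polynomials of a hermitian matrix model
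with a regular even polynomial potential and two disjoint cuts. It uses a
scalar Riccati equation and elementary complex analysis, and needs no
Riemann--Hilbert problem or special function. The kernel and the local and
smoothed two point correlators follow. Regularity is also shown to be
necessary: for no other even polynomial potential with two disjoint cuts does
the form hold with this error and with exponential damping off the cuts.

\section{Introduction}

The eigenvalue correlators of an $N\times N$ hermitian matrix model are
determined by its orthogonal polynomials of degree close to $N$. For
eigenvalues in two symmetric cuts, Deo \cite{Deo} proposed an asymptotic form
for these polynomials which extends the one cut form of Br\'ezin and Zee
\cite{BZ}, and deduced the kernel and the universality of the local and
smoothed correlators. In \cite{Deo} the shape of the formula, its error and
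the damping outside the cuts are assumed, and one term of the phase is
conjectured.

Rigorous results came from the Riemann--Hilbert method, in the work of Bleher
and Its \cite{BI} for the quartic potential and of Deift, Kriecherbauer,
McLaughlin, Venakides and Zhou \cite{DKMVZ} in general. The latter is the
simplest route known to me to the formula on the cuts with its error. One
deforms a matrix boundary value problem, solves a model problem away from the
endpoints, builds Airy function solutions near them, matches these, and
inverts a singular integral operator. Other methods give different results.
Weighted approximation \cite{Totik,DY} treats very general weights on one
interval with error $o(1)$. Loop equations \cite{BG} give all orders, but away
from the cuts. Local solutions are avoided in \cite{Pio} for fixed weights on
$[-1,1]$.

The proof given here is scalar and makes no analysis at the endpoints. It
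rests on one function $\Lambda$, the Wronskian of the wave function and its
function of the second kind divided by their product. Up to exponentially
small terms $\Lambda$ is analytic outside a contour around the cuts, apart
from known poles. Up to $O(N^{-2})$ its square extends analytically inside
the contour. Cauchy's formula then determines $\Lambda$ on the contour to
$O(N^{-2})$. A Riccati equation carries this information down to the cuts, in
the direction in which it is stable. All terms of the formula, including the
conjectured one, come out of one integration.

Most ingredients are old. The differential equation goes back to Laguerre and
Shohat, and Kanzieper and Freilikher \cite{KF} applied it formally to this
model, taking the period two behaviour of the recursion coefficients as
given. The closest method is that of Nuttall \cite{Nut} and of
Mart\'{\i}nez-Finkelshtein, Rakhmanov and Suetin \cite{MRS} for generalized
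Jacobi weights. They apply the WKB approximation to the function of the
second kind, and in \cite{MRS} the unknown coefficients of the equation are
fixed by period conditions on a Riemann surface. Lemma 1 below is classical
\cite{ST} and is proved for completeness. Lemma 2 is the inversion step of
the loop equation method \cite{AJM,APS}. Eq.~(\ref{kummer}) is Kummer's
equation, and obtaining the phase $\pi/4$ by going around a turning point is
Zwaan's device. What I add is their combination in sections 5 and 6, and the
converse in section 9, which I have not seen stated.

Section 2 fixes the notation and states the theorem. Section 3 gives rough
bounds and section 4 the differential equation. Sections 5 and 6 solve the
equation around the cuts and on the cuts, which completes the proof of the
asymptotic form. Sections 7 and 8 derive the kernel and the correlators.
Section 9 proves that regularity is necessary, and section 10 concludes.

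\section{Notation, Conventions and Asymptotic Form}

The model has weight $\exp(-N\,{\rm Tr}\,V(M))$, where $V$ is an even real
polynomial with positive leading coefficient. Let $P_n$ be the monic
orthogonal polynomials for $e^{-NV}$ on $\R$, with squared norms $h_n$. Put
$R_n=h_n/h_{n-1}$ and $\psi_n=h_n^{-1/2}P_ne^{-NV/2}$. The zeros of $P_n$ are
real and simple, $\psi_n$ has the parity of $n$, and
\begin{gather}
\lam\psi_n=\sqrt{R_{n+1}}\,\psi_{n+1}+\sqrt{R_n}\,\psi_{n-1},\label{rec}\\
K(\mu,\nu)=\frac1N\sum_{j<N}\psi_j(\mu)\psi_j(\nu)
=\frac{\sqrt{R_N}}{N}\,
\frac{\psi_N(\mu)\psi_{N-1}(\nu)-\psi_{N-1}(\mu)\psi_N(\nu)}{\mu-\nu}.
\label{CD}
\end{gather}

Let $\rho$ be the equilibrium density, that is, the probability density
minimizing $\int V\rho-\iint\log|x-t|\,\rho(x)\rho(t)$. Its support is
assumed to be
\[
J=[-b,-a]\cup[a,b],\qquad 0<a<b .
\]
(For $a=0$ there is a single cut, a case not treated here.) Let
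$s(z)=\sqrt{(z^2-a^2)(z^2-b^2)}$ be analytic off $J$ with $s\sim z^2$ at
infinity. Then $s$ is even, $s(0)=-ab$, and $s(\lam+i0)=i|s|$ on $(a,b)$.

Two standard facts about $\rho$ are used \cite{ST,DKM}. First, there is a
constant $\ell$ such that the continuous functions
\[
U(z)=\int\log|z-x|\,\rho(x)\,dx+\ell,\qquad E(z)=\tfrac12\Re V(z)-U(z)
\]
satisfy $E=0$ on $J$ and $E\ge0$ on $\R$. Second, there is an odd real
polynomial $W$ with
\begin{equation}
y(z):=\tfrac12V'(z)-\omega(z)=W(z)s(z),\qquad
\omega(z)=\int\frac{\rho(x)\,dx}{z-x}.
\end{equation}
In particular $y(\lam+i0)=i\pi\rho(\lam)$ on $J$. As usual, $V$ is called
{\em regular} if
\[
\text{(R1)}\ \ E>0\text{ on }\R\setminus J,\qquad\qquad
\text{(R2)}\ \ W\neq0\text{ on }J .
\]

For $\lam\in J$ define $\phi\in[0,\pi]$, $\eta\in[-\frac\pi4,\frac\pi4]$,
$\zeta$, $\chi$ and $f$ by
\begin{gather}
\cos\phi=\sgn(\lam)\sqrt{\frac{\lam^2-a^2}{b^2-a^2}},\qquad
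\cos2\eta=\frac{b\cos\phi}{\lam},\qquad
\sin2\eta=\frac{a\sin\phi}{\lam},\label{angles}\\
\zeta=\pi\int_\lam^b\rho,\qquad
\chi=\frac\phi2-\frac\pi4,\qquad
f=\frac{\pi}{2\lam}\,\frac{b^2-a^2}{2}\sin2\phi=\frac{\pi|s|}{2|\lam|},
\end{gather}
and put
\[
\Theta_n=N\zeta-(N-n)\phi+\chi+(-1)^n\eta .
\]
These are the functions of \cite{Deo}, with the branches specified and with
$\chi$ as conjectured there. Let $\Delta$ be the distance from $\lam$ to the
nearest endpoint of $J$.

\stmt{Theorem}{\em Let $V$ be an even polynomial with two disjoint cuts as
above.

{\rm(A)} Suppose $V$ is regular. Fix an integer $k$, and let $n=N+k$ and
$N\to\infty$. There is a constant $C_0$ such that, uniformly for $\lam\in J$
with $N\Delta^{3/2}\ge C_0$,
\begin{equation}
\psi_n(\lam)=\frac1{\sqrt{f(\lam)}}
\left[\cos\Theta_n(\lam)+O\!\left(\frac1{N\Delta^{3/2}}\right)\right].
\label{main}
\end{equation}
On each closed subset of $\R$ disjoint from $J$, $\psi_n=O(e^{-cN})$ for some
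$c>0$.

{\rm(B)} If these conclusions hold for every fixed $k$, then $V$ is regular.}
\medskip

The error is thus $O(1/N)$ inside the cuts, and tends to zero as long as
$\Delta\gg N^{-2/3}$. It cannot be small up to the endpoint itself, since
$\sqrt f\,\psi_n\to0$ and $\cos\Theta_n\to\cos\frac\pi4$ as $\lam\to b$.
Regularity is not mentioned in \cite{Deo}, but by (B) it excludes only
potentials for which the statement is false.

For example, if $V=g_2\lam^2/2+g_4\lam^4/4$ with $g_2<-2\sqrt{g_4}$, then
$W=g_4z/2$. So (R2) holds, and (R1) follows from the sign of $E'=Ws$ on
$\R\setminus J$.

Below, $N$ is large and $c,C$ denote positive constants independent of $N$.
In sections 4--8, $V$ is regular.

\section{Damping and Zeros}

The function
\[
H_N=\frac1N\log\frac{|P_n|}{\sqrt{h_n}}-\frac nN\,U
=\frac1N\log|\psi_n|+E-\frac kN\,U
\]
is subharmonic off $J$ and harmonic at infinity.

\stmt{Lemma 1}{\em {\rm(i)} Fix an integer $\kappa\ge0$. If $u=pe^{-NV/2}$,
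where $p$ is a real polynomial of degree at most $N+\kappa$, and
$\int u^2=1$, then
\[
|u(z)|\le C\sqrt N\,(1+|z|)^\kappa e^{-NE(z)},\qquad z\in\C .
\]

{\rm(ii)} $\sup H_N\le o(1)$ and $H_N(\infty)\to0$.

{\rm(iii)} Under {\rm(R1)}, the distance from the nonzero zeros of $P_n$ to
$J$ tends to $0$, and $P_n'/(NP_n)\to\omega$ locally uniformly off
$J\cup\{0\}$.}

\prf (i) Let $u_*=\max_J|u|$. The function $\log|p|-(N+\kappa)U$ is
subharmonic off $J$, bounded above at infinity, and at most $\log u_*+C$ on
$J$. The maximum principle gives $|u|\le Cu_*(1+|z|)^\kappa e^{-NE}$. Since
$|\nabla E|=|y|$ is locally bounded, $|u|\le Cu_*$ within $2/N$ of $J$, and
so $|u'|\le CNu_*$ within $1/N$ of $J$. Hence $|u|\ge u_*/2$ on an interval
of length $c/N$, and $\int u^2=1$ forces $u_*\le C\sqrt N$.

(ii) By (i), $H_N\le o(1)$ on $J$, and hence everywhere. Let $p$ be the monic
polynomial with zeros at the quantiles $1/n,\dots,n/n$ of $\rho$. For real
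$x$ and any $\epsilon>0$,
\[
\frac1n\log|p(x)|\le\int\log(|x-t|+\epsilon)\,\rho(t)\,dt+\frac{2b}{n\epsilon}.
\]
As $\rho$ is bounded, the integral tends to $U(x)-\ell$ uniformly when
$\epsilon\to0$. Among monic polynomials of degree $n$, $P_n$ has least norm.
So
\[
h_n\le\int p^2e^{-NV}\le e^{-2n\ell+o(N)}\int e^{2kU-2NE}\le e^{-2n\ell+o(N)},
\]
which says that $H_N(\infty)\ge-o(1)$.

(iii) On a closed real set disjoint from $J$ we have $E\ge c(1+x^2)$. There
(i) gives
\begin{equation}
|u(x)|\le Ce^{-cN(1+x^2)}.\label{damp}
\end{equation}
If $P_n(x_0)=0$ and $x_0\ne0$, take $p$ proportional to $P_n/(x^2-x_0^2)$.
Orthogonality gives $x_0^2=\int x^2u^2$, which is within $o(1)$ of
$[a^2,b^2]$ by (\ref{damp}). So $H_N$ is eventually harmonic outside any
neighbourhood of $J\cup\{0\}$. By (ii) and Harnack's inequality it tends to
zero locally uniformly off $J\cup\{0\}$, and so does
$2\partial_zH_N=P_n'/(NP_n)-(n/N)\omega$.\done

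Eq.~(\ref{damp}) with $u=\psi_n$ is the damping asserted in (A).

\section{Differential Equation}

Write $\psi=\psi_n$. For nonreal $z$ define
\[
\tpsi(z)=e^{NV(z)/2}\int\frac{\psi(x)e^{-NV(x)/2}}{z-x}\,dx,\qquad
G(z)=\int\frac{\psi(x)^2}{z-x}\,dx .
\]
Since $P_n$ is orthogonal to $(P_n(z)-P_n(x))/(z-x)$, we have $G=\psi\tpsi$.
The function $\tpsi$ continues analytically through $\R$ from either side.
Its boundary values $\tpsi_\pm$ are complex conjugates, and
\begin{equation}
\tpsi_+-\tpsi_-=-2\pi i\psi,\qquad\text{so}\qquad
\psi=-\frac1\pi\Im\tpsi_+ .\label{jump}
\end{equation}
Therefore
\[
A=\frac{\psi\tpsi'-\psi'\tpsi}{2N},\qquad
B=\frac{\psi'\tpsi''-\psi''\tpsi'}{2N}
\]
have no jump. They are entire, and real on $\R$. Both $\psi$ and $\tpsi$
satisfy $Au''-A'u'+Bu=0$ identically. With the notation
$S[F]=(F'/2F)^2-(F'/2F)'$, the substitution $v=u/\sqrt A$ gives
\begin{equation}
v''=N^2Qv,\qquad Q=N^{-2}\left(S[A]-B/A\right).\label{ode}
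\end{equation}
All we need from this expression is that {\em $Q$ is analytic wherever
$A\ne0$, the real axis included}. Taking $u=\tpsi$ we obtain the Riccati
equation
\begin{equation}
m^2+\frac{m'}N=Q,\qquad
m:=\frac1N\left(\frac{\tpsi'}{\tpsi}-\frac{A'}{2A}\right).\label{ric}
\end{equation}

Now put $\Lambda=A/G=(\tpsi'/\tpsi-\psi'/\psi)/2N$. Since
$G'/G=\tpsi'/\tpsi+\psi'/\psi$,
\begin{equation}
\Lambda=\frac{V'}2-\frac{P_n'}{NP_n}+\frac{G'}{2NG},\qquad
m=\Lambda-\frac{\Lambda'}{2N\Lambda}.\label{Lam}
\end{equation}
When the second formula is inserted in (\ref{ric}), the terms in $1/N$
cancel:
\begin{equation}
Q=\Lambda^2+N^{-2}S[\Lambda].\label{kummer}
\end{equation}

\section{Around the Cuts}

As a function of $z^2$, $\xi=(2z^2-a^2-b^2+2s)/(b^2-a^2)$ maps the complement
of $[a^2,b^2]$ conformally onto $|\xi|>1$. For $j=1,\dots,4$ let $\Gamma_j$
be the curve $|\xi|=e^{j\delta}$ in the $z$ plane, and let $\|\cdot\|_j$ be
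the supremum norm on it. Fix $\delta>0$ so small that each $\Gamma_j$
consists of two ovals, one around each cut, and that on and inside $\Gamma_4$
\begin{equation}
zW(z)\ne0,\qquad\text{and}\qquad
\Im y\ge c|s|\ \text{ if }\ a\le\Re z\le b,\ \Im z>0.\label{sector}
\end{equation}
This is possible by (R2). Indeed, in that half strip
$\sqrt{z-a}\sqrt{z-b}$ has argument between $\pi/4$ and $3\pi/4$, while the
remaining factor of $y$ is positive on $[a,b]$.

Let $I$ consist of $J$ and the real points with $|\xi|\le e^{\delta/2}$, and
put
\[
G_I(z)=\int_I\frac{\psi(x)^2\,dx}{z-x}=z\int_I\frac{\psi(x)^2\,dx}{z^2-x^2},
\qquad
g=\omega-\frac{P_n'}{NP_n}+\frac{G_I'}{2NG_I}.
\]
For $z\notin I$ the numbers $z^2-x^2$, $x\in I$, fill a segment that avoids
$0$. Their reciprocals therefore lie in an open half plane bounded by a line
through $0$. Also $\int_I\psi^2=1+O(e^{-cN})$. Hence the only zero of $G_I$
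off $I$ is a simple one at the origin, and $G_I^{\pm1}=O(1)$ locally
uniformly off $I\cup\{0\}$. With Lemma 1(iii) this shows that $g$ is odd and
analytic off $I\cup\{0\}$, and tends to zero there locally uniformly.
Counting degrees and zeros gives
\begin{equation}
g=-\frac{2k+1}{2Nz}+O(z^{-3})\quad(z\to\infty),\qquad
g=\frac{(-1)^n}{2Nz}+O(z)\quad(z\to0).\label{poles}
\end{equation}

The difference $G-G_I$ and its derivatives are $O(e^{-cN})$ locally uniformly
off $I$, up to the real axis from both sides. Away from the axis this is
(\ref{damp}). Near a real point outside $I$, push the path of integration
into the opposite half plane along a small arc on which $E>0$, and use Lemma
1(i). By (\ref{Lam}), then, $\Lambda=y+g+O(e^{-cN})$ on each $\Gamma_j$, and
this may be differentiated. As $y\ne0$ there, $S[\Lambda]=O(1)$. So on each
$\Gamma_j$
\begin{equation}
A=(y+g)G_I+O(e^{-cN}),\qquad Q=(y+g)^2+O(N^{-2}).\label{two}
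\end{equation}
One lemma solves both relations.

\stmt{Lemma 2}{\em Let $u$ be odd and analytic off $I\cup\{0\}$, with
$u=\beta_\infty/z+O(z^{-3})$ at infinity and $u=\beta_0/z+O(z)$ at the
origin. Put $u_0=(\beta_\infty z^2-ab\beta_0)/(zs)$. If $j=2$ or $3$ and $F$
is analytic on and inside $\Gamma_j$, then
\[
\|u-u_0\|_{j+1}+\|u'-u_0'\|_{j+1}\le C\,\|yu-F\|_j ,
\]
with $C$ independent of $u$ and $F$.}

\prf The function $s(u-u_0)=su-\beta_\infty z+ab\beta_0/z$ is analytic on and
outside $\Gamma_j$, because $s(0)=-ab$, and it vanishes at infinity. On
$\Gamma_j$ it differs from $(yu-F)/W$ by a function analytic inside. For $z$
outside $\Gamma_j$, Cauchy's formula gives
\[
s(z)\,(u-u_0)(z)=\frac1{2\pi i}\oint_{\Gamma_j}
\frac{(yu-F)(t)}{W(t)}\,\frac{dt}{z-t},
\]
and the bound follows.\done

First take $u=G_I$, $F=A$ and $j=3$. Here $\beta_0=0$ and
$\beta_\infty=1+O(e^{-cN})$, so $\|G_I-z/s\|_4\le C\|g\|_3+O(e^{-cN})$. By
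(\ref{two}),
\begin{equation}
\|A-zW\|_4\le C(\|g\|_3+\|g\|_4)+O(e^{-cN})\longrightarrow0.\label{A}
\end{equation}
The maximum principle shows that $A$ has no zeros on or inside $\Gamma_4$.
Hence $Q$ is analytic there.

We may therefore take $u=g$ and $F=(Q-y^2)/2$, for which
$yg-F=-g^2/2+O(N^{-2})$. By (\ref{poles}) the lemma gives, for $j=2,3$,
\begin{equation}
\Big\|g-\frac{y_1}N\Big\|_{j+1}\le C\left(\|g\|_j^2+N^{-2}\right),\qquad
y_1:=-\frac{(2k+1)z^2+(-1)^nab}{2zs},\label{quad}
\end{equation}
with the same bound for the derivative. The even function $g^2$ is an
analytic function of $\xi$, so Hadamard's three circles theorem gives
\[
\|g\|_2^2\le\|g\|_1\|g\|_3=o(1)\,\|g\|_3 .
\]
The case $j=2$ of (\ref{quad}) now yields $\|g\|_3=O(1/N)$. The case $j=3$
then yields $g=y_1/N+O(N^{-2})$ and $g'=O(1/N)$ on $\Gamma_4$.

Insert this in (\ref{Lam}), (\ref{two}) and (\ref{A}). Since $y^2$ and $yy_1$
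are polynomials, the estimates for $A$ and $Q$ extend inward by the maximum
principle:
\begin{align}
&m=m_0+O(N^{-2}),\quad m_0:=y+\frac1N\Big(y_1-\frac{y'}{2y}\Big),
&&\text{on }\Gamma_4,\label{onG}\\
&A=zW+O(N^{-1}),\quad Q=y^2+\frac{2yy_1}N+O(N^{-2})
&&\text{on and inside }\Gamma_4.\label{inG}
\end{align}

\section{On the Cuts}

The definitions give $f(-\lam)=f(\lam)$ and
$\Theta_n(-\lam)=n\pi-\Theta_n(\lam)$, so it suffices to take
$\lam\in(a,b)$. Put $\varepsilon=1/(N\Delta^{3/2})\le1/C_0$. All boundary
values are taken from above.

Consider the segment $z=\lam+i\tau$, $0\le\tau\le\tau_0$, which joins $\lam$
to $\Gamma_4$. On it $r=|z-a||z-b|$ increases with $\tau$, and is comparable
both to $|s|^2$ and to $\Delta+\tau$. The function $y_1-y'/2y$ is $O(r^{-1})$
and its derivative is $O(r^{-2})$. By (\ref{sector}), $\Im m_0\ge cr^{1/2}$
if $C_0$ is large. By (\ref{inG}), $|Q-m_0^2-m_0'/N|\le C_1N^{-2}r^{-2}$.
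The Riccati equation for $D=m-m_0$ reads
\[
D'/N=-2m_0D-D^2+(Q-m_0^2-m_0'/N).
\]
Since $\partial_\tau D=iD'$, it implies, wherever $D$ is finite and nonzero,
\begin{equation}
N^{-1}\partial_\tau|D|\ge2cr^{1/2}|D|-|D|^2-C_1N^{-2}r^{-2}.\label{ineq}
\end{equation}

We claim that on the whole segment
\begin{equation}
|D|<C_2N^{-2}r^{-5/2}.\label{bar}
\end{equation}
Choose $C_2>C_1/c$ so large that this holds at $\tau_0$, which is possible by
(\ref{onG}). Suppose that equality is reached for a first time as $\tau$
decreases. At that point the right side of (\ref{ineq}) is
\[
N^{-2}r^{-2}\left(2cC_2-C_2^2N^{-2}r^{-3}-C_1\right).
\]
This is positive for large $C_0$, since $N^{-2}r^{-3}\le C\varepsilon^2$. So
$|D|$ increases with $\tau$ there while the bound decreases, and (\ref{bar})
fails just above that point. This contradiction proves the claim, and shows
in particular that $m$ has no pole on the segment. Consequently
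\begin{equation}
N\int_0^{\tau_0}|D|\,d\tau=O(\varepsilon),\qquad
m(\lam)=i\pi\rho(\lam)\,(1+O(\varepsilon)).\label{mlam}
\end{equation}

It remains to read off the modulus and the argument of $\tpsi(\lam)$.
Inserting (\ref{jump}) in the definition of $A$ gives
$2\pi A=|\tpsi|^2\Im m$ at $\lam$. As $\pi\rho=W|s|$, (\ref{inG}) and
(\ref{mlam}) yield
\begin{equation}
|\tpsi(\lam)|^2=\frac{2\pi\lam}{|s|}\,(1+O(\varepsilon))
=\frac{\pi^2}{f}\,(1+O(\varepsilon)).\label{mod}
\end{equation}

For the argument, start at the real point $x_1>b$ of $\Gamma_4$. It lies to
the right of $I$ and of all zeros of $P_n$, so $\tpsi=G/\psi$ has argument
$O(e^{-cN})$ there. Follow $\Gamma_4$ in the upper half plane to
$\lam+i\tau_0$, descend to $\lam$, and integrate $\tpsi'/\tpsi=Nm+A'/2A$. The
last term contributes no net argument, because $A$ is real on $\R$ and has no
zeros in the oval. By (\ref{onG}) and (\ref{mlam}),
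\[
\arg\tpsi(\lam)=\Im\int_{x_1}^{\lam}\Big(Ny+y_1-\frac{y'}{2y}\Big)dz
+O(\varepsilon).
\]
Flatten the path onto the real axis, passing over $b$ on a shrinking half
circle. On $(b,x_1)$ the integrand is real. On the half circle
$-y'/2y\sim-1/(4(z-b))$ contributes $-\pi/4$. On $(\lam,b)$ the term $y'/2y$
is real. There (\ref{angles}) gives $\phi'=-x/|s|$ and $2\eta'=-ab/(x|s|)$,
so that
\[
Ny+y_1=-i\,\frac{d}{dx}\Big[N\zeta+(k+\tfrac12)\phi+(-1)^n\eta\Big].
\]
The bracket vanishes at $b$ and equals $\Theta_n+\pi/4$. Hence
$\arg\tpsi(\lam)=-\Theta_n-\pi/2+O(\varepsilon)$, and with (\ref{mod})
\begin{equation}
\tpsi(\lam)=-\frac{i\pi}{\sqrt f}\,e^{-i\Theta_n}\,(1+O(\varepsilon)).
\label{second}
\end{equation}
Now $\psi=-\pi^{-1}\Im\tpsi$ is Eq.~(\ref{main}). This proves (A).\done

\section{Kernel}

Here $\lam,\mu,\nu$ range over a compact subset of the interior of $J$. Put
$\gamma_n=(b-(-1)^na)/2$ and
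$\alpha_n=\Theta_n-\Theta_{n-1}=\phi+2(-1)^n\eta$. From (\ref{angles}),
\begin{equation}
\gamma_n\cos\alpha_n=\frac{\lam^2-(-1)^nab}{2\lam},\qquad
\gamma_n\sin\alpha_n=\frac f\pi .\label{alpha}
\end{equation}
It follows that
$\lam\cos\Theta_n=\gamma_{n+1}\cos\Theta_{n+1}+\gamma_n\cos\Theta_{n-1}$.
Insert (\ref{main}) in (\ref{rec}) and subtract this identity. With
$e_n=\sqrt{R_n}-\gamma_n$ the result is
\[
e_{n+1}\cos\Theta_{n+1}+e_n\cos\Theta_{n-1}
=O\big((1+|e_n|+|e_{n+1}|)/N\big).
\]
Both cosines have zeros in a fixed closed subinterval of $(a,b)$, and at a
zero of one the other equals $\pm\sin2\phi$. Hence
\begin{equation}
\sqrt{R_n}=\gamma_n+O(1/N).\label{Rn}
\end{equation}
Only (\ref{main}) has been used in this deduction.

By (\ref{inG}) and (\ref{mlam}), $\tpsi'/\tpsi=-i\Theta_n'+O(1)$. So
(\ref{second}) shows that the error in (\ref{main}) has derivative $O(1)$.
Replace $\psi_N$, $\psi_{N-1}$ and $\sqrt{R_N}$ in (\ref{CD}) by their leading
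terms. This changes $N(\mu-\nu)K$ by a function that is $O(1/N)$, has
derivative $O(1)$, and vanishes at $\mu=\nu$. Therefore, uniformly,
\begin{multline}
K(\mu,\nu)=\gamma_N\,
\frac{\cos\Theta_N(\mu)\cos\Theta_{N-1}(\nu)
-\cos\Theta_{N-1}(\mu)\cos\Theta_N(\nu)}
{N(\mu-\nu)\sqrt{f(\mu)f(\nu)}}\\
+O\!\left(\frac1{N(1+N|\mu-\nu|)}\right).\label{ker}
\end{multline}

\section{Correlation Functions}

Let $\hat\rho(\mu)=N^{-1}{\rm Tr}\,\delta(\mu-M)$. At distinct points
$\langle\hat\rho(\mu_1)\cdots\hat\rho(\mu_p)\rangle=\det K(\mu_i,\mu_j)$
\cite{Mehta}, so (\ref{ker}) gives all fine grained correlators inside the
cuts. The connected two point function is $\rho_c=-K^2$. The three limits
considered in \cite{Deo} are as follows.

\medskip\noindent
(a). Let $\mu=\lam+t/N$ and $\nu=\lam+t'/N$, with $\lam$ as in section 7 and
$t,t'$ bounded. Then $\Theta_n(\mu)=\Theta_n(\lam)-\pi\rho(\lam)t+O(1/N)$,
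and this may be differentiated in $t$. The identity
$\cos X\cos(Y-\alpha)-\cos(X-\alpha)\cos Y=\sin\alpha\sin(Y-X)$ and
(\ref{alpha}) turn (\ref{ker}) into the sine kernel,
\begin{equation}
K(\mu,\nu)=\rho(\lam)\,\frac{\sin x}{x}+O(1/N),\qquad
x=\pi\rho(\lam)(t-t').\label{sine}
\end{equation}
Thus $\langle\hat\rho(\mu)\hat\rho(\nu)\rangle
=\rho(\lam)^2[1-(\sin x/x)^2]+O(1/N)$ for $\mu\neq\nu$.

\medskip\noindent
(b). By (\ref{ode}) and (\ref{inG}), $\psi_n(\lam+t/N)$ stays bounded for
bounded complex $t$. By (\ref{CD}) so does the kernel. Vitali's theorem
extends the convergence in (a) to complex $t,t'$, so we may divide
$K(\mu,\mu)K(\nu,\nu)-K(\mu,\nu)^2$ by its factor $(t-t')^2$. Hence, if
$N\to\infty$ and $0\ne N(\mu-\nu)\to0$,
\begin{equation}
\langle\hat\rho(\mu)\hat\rho(\nu)\rangle
=\tfrac13\pi^2\rho(\lam)^4\,[N(\mu-\nu)]^2\,(1+o(1)).
\end{equation}

\medskip\noindent
(c). Let $N\to\infty$ with fixed parity. By (\ref{main}) and the
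Riemann--Lebesgue lemma, we have weakly inside the cuts
\[
\psi_N^2\to\frac1{2f},\qquad\psi_{N-1}^2\to\frac1{2f},\qquad
\psi_N\psi_{N-1}\to\frac{\cos\alpha_N}{2f}.
\]
Since $\int_Jd\lam/2f=\pi^{-1}\int_J|\phi'|\,d\lam=1$, no mass is left for
the endpoints or the exterior. So the limits, extended by zero, hold weakly
on $\R$. Now square (\ref{CD}) and use (\ref{alpha}) and (\ref{Rn}). Against
any continuous test function with compact support off the diagonal,
$N^2\rho_c$ converges to the function on $J\times J$
\begin{multline}
-\gamma_N^2\,\frac{1-\cos\alpha_N(\mu)\cos\alpha_N(\nu)}
{2f(\mu)f(\nu)(\mu-\nu)^2}\\
=-\frac{\sgn(\mu\nu)}{2\pi^2|s(\mu)s(\nu)|}
\left[\frac{(\mu\nu-a^2)(b^2-\mu\nu)}{(\mu-\nu)^2}+(-1)^Nab\right].
\end{multline}
This smoothed correlator involves $V$ only through $a$ and $b$. It is
Eq.~(45) of \cite{KF}, where the dependence on the parity of $N$ was pointed
out and the even case was identified with the result of \cite{Deo}.

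\section{Regularity}

This section proves (B) and is not needed for anything above. Assume the
conclusions of (A) for every fixed $k$. Lemma 1(ii) and Eq.~(\ref{Rn}) remain
available.

Suppose $E(x_0)=0$ at a real point $x_0\notin J$. The damping gives
$H_N\le-c$ on a fixed small interval $X$ around $x_0$, while $H_N\le o(1)$
everywhere. In the complement of $J\cup X$, the interval $X$ has positive
harmonic measure from infinity. Hence $\limsup H_N(\infty)<0$, contrary to
Lemma 1(ii). This proves (R1).

For (R2), let $N$ be even and $\Psi=(\psi_N,\psi_{N-1})^T$. Orthogonality and
integration by parts give
\[
\psi_n'=\frac N2\sum_{|j-n|<\deg V}\sgn(n-j)
\Big(\int V'\psi_n\psi_j\Big)\psi_j .
\]
Use (\ref{rec}) to evaluate the integrals and to express each $\psi_j$
through $\Psi$. By (\ref{Rn}) we obtain, locally uniformly in $\C$,
\begin{equation}
\Psi'=\big(N\mathcal A(z)+O(1)\big)\Psi,\label{sys}
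\end{equation}
where $\mathcal A$ is a real polynomial matrix independent of $N$.

To find $\mathcal A$, take $\lam\in(a,b)$ with $\rho(\lam)>0$. Along a
subsequence, $\sqrt{f(\lam)}\,\Psi(\lam+t/N)$ tends to
$(\cos(\theta-\pi\rho t),\cos(\theta-\alpha_N-\pi\rho t))^T$ for some
$\theta$. This limit solves $\dot v=\mathcal A(\lam)v$, and its values span
$\R^2$. So
\[
\mathcal A(\lam)=\frac{\pi\rho}{\sin\alpha_N}
\begin{pmatrix}-\cos\alpha_N&1\\-1&\cos\alpha_N\end{pmatrix}.
\]
By (\ref{alpha}) this means that, identically in $z$,
\[
\mathcal A=WL,\qquad
L=\begin{pmatrix}ab-z^2&(b-a)z\\-(b-a)z&z^2-ab\end{pmatrix},\qquad
\det L=-s^2 .
\]

Suppose now that $W(z)\sim w(z-x_0)^j$ at some $x_0\in[a,b]$, with $w\neq0$
and $j\ge1$. The matrix $L(x_0)$ is real, traceless and nonzero. After a
constant real change of basis it is therefore
$\left(\begin{smallmatrix}0&1\\s^2(x_0)&0\end{smallmatrix}\right)$. In this
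basis put $z=x_0+\epsilon t$, and define $\epsilon$, $v$ and $q$ by
\[
\begin{array}{llll}
a<x_0<b:&\epsilon=N^{-1/(j+1)},&v=(\Psi_1,\Psi_2),&q(t)=s^2(x_0);\\[1mm]
x_0\in\{a,b\}:&\epsilon=N^{-2/(2j+3)},&v=(\Psi_1,\epsilon^{-1/2}\Psi_2),
&q(t)=(s^2)'(x_0)\,t.
\end{array}
\]
Normalize so that $|v(0)|=1$. In both cases the term $O(1)$ of (\ref{sys})
contributes $O(\epsilon^{1/2})$ to the rescaled system. Along a subsequence
$v$ thus converges, locally uniformly in $\C$, to a nonzero solution, real on
$\R$, of
\[
\dot v_1=wt^jv_2,\qquad\dot v_2=wt^jq(t)\,v_1 .
\]

For this solution $v_1\dot v_2-v_2\dot v_1=wt^j(qv_1^2-v_2^2)$. This vanishes
at $t=0$, but not identically, since $q<0$ on a real interval. So $v_2/v_1$
is a nonconstant map to the Riemann sphere, real on $\R$, with a critical
point at $0$. Such a map takes a finite real value at some nonreal point. By
Hurwitz's theorem, for some $N$ a nontrivial real combination of $P_N$ and
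$P_{N-1}$ has a nonreal zero $z$. Then (\ref{CD}) gives $K(z,\bar z)=0$,
whereas $K(z,\bar z)=N^{-1}\sum_{i<N}|\psi_i(z)|^2>0$. This proves (R2).\done

\section{Conclusion}

For an even polynomial potential with two disjoint cuts, the asymptotic form
of \cite{Deo} holds with error $O(1/N)$ inside the cuts and exponential
damping outside them exactly when the potential is regular. The kernel and
the universal correlators then follow.

Each term of the phase has a visible source in the proof. The term $N\zeta$
is the integral of $y$. The terms $(k+\frac12)\phi$ and $(-1)^n\eta$ come
from the residues of $g$ at infinity and at the origin. The constant $-\pi/4$
comes from the half turn around $b$.

The symmetry of $V$ pins the zeros of $P_n$ and $G_I$ in the gap to the
origin, and it removes a free constant from Lemma 2. Without it these
quantities would have to be determined as well. That case, and the Airy
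region $\Delta=O(N^{-2/3})$, are covered by \cite{DKMVZ} but not by the
argument given here.

\end{document}
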